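\documentclass[a4paper,10pt]{amsart}
\usepackage{amssymb,amsthm,mathtools}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\norm}[1]{\left\lVert{#1}\right\rVert}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trdeg}{trdeg}

\title[Arbitrarily timed samples of switched systems]{How many arbitrarily timed samples determine the state of a generic switched linear system?}
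\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Switched systems, irregular sampling, observability, input/output-to-state stability, Ax--Schanuel theorem}

\begin{document}

\begin{abstract}
We study continuous-time switched linear systems whose outputs are sampled, with arbitrary switching and sampling instants. For almost every family of subsystems on \(\R^d\) we prove a counting rule: a sample with \(m\le d\) components earns \(m-1\), a switch costs \(1\), and a balance of \(d-1\) determines the state, whatever the instants are. The rule is exact if \(m\geq2\), no subsystem is activated twice and no sample falls on a switch. In particular, any \(\lceil (d-1)/(m-1)\rceil\) samples determine the state of almost every time-invariant system with \(m\geq2\) outputs, and no smaller number has this property. A weighted rule holds for all eigenbases and output matrices, with only the eigenvalues generic. If the balance is reached in every window of some fixed length, and dwell times and sampling gaps are bounded below, we obtain input/output-to-state stability (IOSS) with no condition on growth rates. Finally, for a single system with generic spectrum, or generic undamped spectrum, and any output matrix, either some periodic sampling is unobservable or any \(d^6\) samples determine the state. Our main tools are Ax's theorem and valuations.
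\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}
A switched system consists of a family of subsystems and a signal that selects one of them at each time \cite{Liberzon}. It is input/output-to-state stable (IOSS) if, up to a transient, its state is bounded in terms of its inputs and outputs. For systems without switching, IOSS is equivalent to the existence of a state-norm estimator \cite{KSW}.

M\"uller and Liberzon \cite{ML} established IOSS under average dwell time switching with limited activation of the non-IOSS subsystems. Kundu \cite{Kundu} considered prescribed restrictions on switches and dwell times, and gave a sufficient condition in terms of the frequencies of activations and switches. That condition only \emph{counts} events and leaves their timing free within the given bounds. In both works the output is available at all times, and decay of Lyapunov-like functions has to outweigh their growth.

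In this paper we ask whether a count of events can suffice when the output is only sampled and nothing is assumed about rates. The obstacle is pathological timing, and it is present even without switching. Kalman, Ho and Narendra \cite{KHN} showed that periodic sampling preserves observability unless the period resonates with a difference of eigenvalues. Kreisselmeier \cite{Kreisselmeier} designed non-equidistant patterns that avoid this loss. If the instants cannot be chosen, the standard guarantee is due to Wang, Li, Yin, Guo and Xu \cite{Wang}. The state of an observable system on \(\R^d\) is determined by more than
\begin{equation}
\label{e:nyquist}
2(d-1)+T\Omega/2\pi
\end{equation}
samples in an interval of length \(T\), where \(\Omega\) is the largest difference between imaginary parts of eigenvalues. This is a Nyquist-type condition: it grows with the horizon and with the speed of oscillation. For switched systems, observability under a given signal is characterized by conditions that involve the switching instants \cite{TSL}. Genericity results such as \cite{Aeyels} fix the instants first. Their exceptional sets depend on the instants, of which there is a continuum, so they do not cover all timings at once.

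Our contributions are the following.
\begin{enumerate}
\item For arbitrary eigenbases and output matrices, and almost all eigenvalues, we give an explicit count of samples and switches that guarantees observability for \emph{all} timings (Theorem \ref{t:count}). For almost every family, a sample with \(m\le d\) components earns \(m-1\), a switch costs \(1\), and a balance of \(d-1\) suffices (Corollary \ref{c:generic}). Thus, generically, a second output removes the Nyquist term from \eqref{e:nyquist}.
\item We show that the generic count is exact when every subsystem has at least two outputs, none is activated twice, and no sample falls on a switch (Theorem \ref{t:sharp}). This includes systems without switching.
\item Under lower bounds on dwell times and sampling gaps, we deduce a frequency condition for IOSS and a scalar state-norm estimator. Small nonlinear terms are allowed (Theorem \ref{t:ioss}).
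\item For a single system with generic spectrum, or generic undamped spectrum, and \emph{every} output matrix, we show that periodic sampling is the only obstruction to a sample count polynomial in \(d\) (Theorem \ref{t:periodic}).
\end{enumerate}
To our knowledge, no earlier sample count for oscillatory systems under arbitrary timing depends on the dimensions alone.

The proofs use Ax's theorem \cite{Ax}. Its application to generic exponents goes back to Zilber \cite{Zilber} and to Bays, Kirby and Wilkie \cite{BKW}. We combine it with valuations, as in tropical geometry \cite{MS}. Gallinaro \cite{Gallinaro} used tropical methods for the opposite task of solving exponential sum equations.

{\bf Notation}. \(\norm{\cdot}\) is the Euclidean norm and \(\norm{\cdot}_I\) the essential supremum on an interval \(I\). We write \(\abs{S}\) for the cardinality of a finite set and \(\abs{P}\) for the number of monomials of a Laurent polynomial. A \emph{real form} of \(\C^n\) is a real subspace \(L\) with \(\C^n=L\oplus\ii L\). ``Almost every'' and ``null'' refer to Lebesgue measure.

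\section{Problem statement and preliminaries}
\label{s:prob}
Let \(\P=\{1,\ldots,N\}\), \(d\geq2\), \(A_p\in\R^{d\times d}\) and \(C_p\in\R^{m_p\times d}\) with \(1\leq m_p\leq d\). We consider the switched system with sampled outputs
\begin{equation}
\label{e:sys}
\dot x(t)=A_{\sigma(t)}x(t)+g_{\sigma(t)}(x(t),v(t)),\qquad y_i=C_{\sigma(s_i)}x(s_i).
\end{equation}
The switching signal \(\sigma:[0,+\infty[\to\P\) is piecewise constant and right-continuous, and \(0\le s_1<s_2<\cdots\) are the sampling instants. The input \(v\) is measurable and locally essentially bounded. The maps \(g_p\) are locally Lipschitz, and they matter only in Theorem \ref{t:ioss}.

\begin{defn}
\label{d:ioss}
The system \eqref{e:sys} is \emph{uniformly IOSS} over a class of pairs \((\sigma,(s_i))\) if there are \(\beta\in\mathcal{KL}\) and \(\chi_1,\chi_2\in\mathcal K_\infty\) such that, for all pairs in the class, all solutions and all \(t\geq0\),
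\[
\norm{x(t)}\leq\beta(\norm{x(0)},t)+\chi_1\bigl(\norm{v}_{[0,t]}\bigr)+\chi_2\Bigl(\max_{s_i\leq t}\norm{y_i}\Bigr).
\]
\end{defn}

\begin{defn}
\label{d:schedule}
A \emph{schedule} consists of instants \(t_1<\cdots<t_k\) and indices \(p_0,\ldots,p_k\in\P\). The subsystems \(p_{i-1}\) and \(p_i\) are active just before and just after \(t_i\), and \(t_i\) is a \emph{switch} if they differ. Some instants, including all that are not switches, are \emph{samples}. A sample \(t_i\) carries an index \(r_i\in\{p_{i-1},p_i\}\) and returns \(C_{r_i}x(t_i)\). The schedule is \emph{observable} if \(x=0\) is the only solution of \(\dot x=A_\sigma x\) whose samples all vanish.
\end{defn}

The \emph{type} of a schedule consists of all its data except the values of the instants. A \emph{sub-schedule} is formed by consecutive instants. The switches cut the time axis into closed intervals, called \emph{activations}. If a schedule is observable and known, then its samples determine the state.

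\begin{prob}
\label{prob:main}
Find conditions on the type of a schedule that make it observable for all values of the instants, and deduce classes of switching signals and sampling instants over which \eqref{e:sys} is uniformly IOSS.
\end{prob}

\begin{assump}
\label{a:basis}
For each \(p\in\P\), an invertible matrix \(V_p\in\C^{d\times d}\) is given whose columns are real or occur in conjugate pairs, and \(A_p=V_p\diag(\lambda_{p1},\ldots,\lambda_{pd})V_p^{-1}\).
\end{assump}

The tuples \(\lambda=(\lambda_{pa})\) for which all \(A_p\) are real constitute a real form \(L\) of \(\C^{Nd}\). For \(x\in\C^d\), let \(\abs{x}_p\) be the number of nonzero entries of \(V_p^{-1}x\). We use two kinds of integers, neither of which depends on \(\lambda\). The first is
\begin{equation}
\label{e:kappa}
\kappa_p=\min\{\abs{x}_p: x\neq0,\ C_px=0\}-1,
\end{equation}
with \(\kappa_p=d\) if \(C_p\) is injective. This is the Kruskal rank of \(C_pV_p\), that is, the largest \(\kappa\) such that any \(\kappa\) columns are linearly independent. The second, for \(p\neq q\), is the least integer \(e_{pq}\) such that every \(x\neq0\) satisfies
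\begin{equation}
\label{e:cost}
\begin{aligned}
\abs{x}_p+\abs{x}_q&\geq d+2-e_{pq},\\
\abs{x}_p+\abs{x}_q&\geq d+1-e_{pq}+\kappa_r\quad\text{if } r\in\{p,q\}\text{ and }C_rx=0 .
\end{aligned}
\end{equation}
Any \(d-1\) coordinates can be made to vanish, so \(e_{pq}\geq1\).

We say that the data are in \emph{general position} if any \(d\) rows taken from the matrices \(V_p^{-1}\), \(C_p\), \(p\in\P\), are linearly independent. A nonzero vector is then annihilated by at most \(d-1\) of these rows. Hence \(\kappa_p=m_p\) and \(e_{pq}=1\).

\section{Main results}
\label{s:main}
\begin{defn}
\label{d:balance}
The \emph{balance} and the \emph{generic balance} of a schedule are
\[
D=\sum_{\text{samples }t_i}(\kappa_{r_i}-1)-\sum_{\text{switches }t_i}e_{p_{i-1}p_i},
\qquad
D_0=\sum_{\text{samples }t_i}(m_{r_i}-1)-J,
\]
where \(J\) is the number of switches.
\end{defn}

\begin{theorem}
\label{t:count}
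Suppose that Assumption \ref{a:basis} holds, with arbitrary \(V_p\) and \(C_p\). Then for almost every \(\lambda\in L\), every schedule with \(D\geq d-1\) is observable.
\end{theorem}

The exceptional set depends on the matrices \(V_p\) and \(C_p\), but not on the schedule. The instants may be arbitrarily close or far apart, and they may be chosen with full knowledge of the system.

\begin{corollary}
\label{c:generic}
For almost every family \((A_p,C_p)_{p\in\P}\), every schedule with \(D_0\geq d-1\) is observable. In particular, if \(2\leq m\leq d\), then for almost every \((A,C)\in\R^{d\times d}\times\R^{m\times d}\) the map \(x\mapsto(Ce^{t_iA}x)_{i=1}^k\) is injective for all distinct real \(t_1,\ldots,t_k\), provided that
\begin{equation}
\label{e:lti}
k\geq\frac{d-1}{m-1}.
\end{equation}
\end{corollary}

A count of equations shows that at least \(d/m\) samples are needed even if the instants can be chosen. By \eqref{e:lti}, arbitrary timing is handled by the same count with one output and one state removed. Our next result shows that this loss is unavoidable.

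\begin{theorem}
\label{t:sharp}
Let \(m_p\geq2\) for all \(p\). Consider a schedule in which no subsystem is activated twice, no sample is a switch, and every sub-schedule has \(D_0\leq d-2\). For every \(\varepsilon>0\) there is a nonempty open set of families \((A_p,C_p)_{p\in\P}\), for each of which the schedule becomes unobservable after its instants are moved by less than \(\varepsilon\). In particular, \eqref{e:lti} cannot be improved.
\end{theorem}

We turn to stability. For \(\delta,T>0\), let \(\mathcal S(\delta,T)\) be the class of pairs \((\sigma,(s_i))\) with the following properties:
\begin{itemize}
\item any two switching instants, and any two sampling instants, are at least \(\delta\) apart;
\item every closed interval of length \(T\) has a subinterval whose switches and samples form a schedule with \(D\geq d-1\).
\end{itemize}

\begin{theorem}
\label{t:ioss}
Suppose that Assumption \ref{a:basis} holds and that \(\lambda\) lies outside the exceptional set of Theorem \ref{t:count}. For all \(\delta,T>0\) there are \(\varepsilon,c>0\) with the following property. If \(\norm{g_p(x,v)}\leq\varepsilon\norm{x}+\gamma(\norm{v})\) for all \(p,x,v\) and some \(\gamma\in\mathcal K_\infty\), then under every pair in \(\mathcal S(\delta,T)\),
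\begin{equation}
\label{e:estimator}
\norm{x(t)}\leq c\bigl(e^{-t}\norm{x(0)}+z(t)\bigr),\qquad
z(t)=\int_0^te^{s-t}\gamma(\norm{v(s)})\,\dd s+\sum_{s_i\leq t}e^{s_i-t}\norm{y_i}.
\end{equation}
In particular, \eqref{e:sys} is uniformly IOSS over \(\mathcal S(\delta,T)\).
\end{theorem}

The scalar \(z\) is a state-norm estimator. It obeys \(\dot z=-z+\gamma(\norm{v})\), jumps by \(\norm{y_i}\) at \(s_i\), and does not use \(\sigma\).

\begin{remark}
\label{r:frequency}
Theorem \ref{t:ioss} yields a frequency condition of the kind introduced in \cite{Kundu}. Let the data be in general position, let the dwell times lie in \([\delta,\Delta]\), and let the samples be at least \(\delta\) apart. Suppose that every interval with \(n\) switches contains at least \(\rho_pn-b\) samples of subsystem \(p\), where \(\rho_p,b\geq0\) and
\begin{equation}
\label{e:frequency}
\sum_{p\in\P}(m_p-1)\rho_p>1 .
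\end{equation}
Then the balance grows at least linearly in \(n\). So all such pairs lie in one class \(\mathcal S(\delta,T)\). Unlike the conditions of \cite{ML,Kundu}, inequality \eqref{e:frequency} involves neither rates nor dwell times. These affect only \(\varepsilon\) and \(c\). Example \ref{ex:switched} shows that equality in \eqref{e:frequency} is not enough.
\end{remark}

Theorem \ref{t:count} leaves two cases open. The output matrices cannot be chosen after the eigenvalues, and undamped systems form a null set. For a single subsystem we can treat both.

\begin{theorem}
\label{t:periodic}
The statement below holds
\begin{enumerate}
\item[(a)] with \(K=d^4\), for almost every \(A\in\R^{d\times d}\);
\item[(b)] with \(K=d^6\) and \(d=2n\), for almost every \(\omega\in\R^n\) and every \(A\in\R^{d\times d}\) with eigenvalues \(\pm\ii\omega_1,\ldots,\pm\ii\omega_n\).
\end{enumerate}
For every real matrix \(C\) with \(d\) columns, either \((e^{hA},C)\) is unobservable for some \(h>0\), or \(x\mapsto(Ce^{t_iA}x)_{i=1}^K\) is injective for all distinct real \(t_1,\ldots,t_K\).
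\end{theorem}

In the first alternative no finite number of samples suffices for all timings. Theorem \ref{t:periodic} rests on a bound for common zeros of exponential sums. We write \(e^{t\omega}=(e^{t\omega_1},\ldots,e^{t\omega_n})\).

\begin{proposition}
\label{p:zeros}
For almost every \(\omega\) in any given real form of \(\C^n\), the following holds. Let \(P,R_1,\ldots,R_n\) be nonzero complex Laurent polynomials in \(w_1,\ldots,w_n\) such that \(R_j\) does not involve \(w_j\). Then they vanish simultaneously at \(e^{t\omega}\) for at most \(\binom{\abs{P}}{2}\max_j\binom{\abs{R_j}}{2}\) values \(t\in\C\).
\end{proposition}

\begin{remark}
If \(P\) and \(Q\) are coprime, then eliminating \(w_j\) gives such an \(R_j\) in the ideal \((P,Q)\). So \(P(e^{t\omega})\) and \(Q(e^{t\omega})\) have finitely many common zeros. This is the conclusion of Shapiro's conjecture \cite{Shapiro}, for almost every \(\omega\). The full conjecture follows from Schanuel's conjecture \cite{DMT}. A Schanuel-type inequality is known for generic exponents \cite{BKW}, so finiteness alone is to be expected. What Theorem \ref{t:periodic} needs is the explicit bound in terms of numbers of monomials.
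\end{remark}

All proofs are given in Section \ref{s:proofs}.

\section{Numerical examples}
\label{s:numex}
\begin{example}
\label{ex:oscillators}
Consider three oscillators observed through two outputs:
\[
A=\diag(B_1,B_2,B_3),\quad B_j=\begin{pmatrix}\alpha_j&-\omega_j\\ \omega_j&\alpha_j\end{pmatrix},\quad
C=\begin{pmatrix}1&0&1&0&1&0\\0&1&0&2&0&3\end{pmatrix}.
\]
The eigenvectors do not depend on \((\alpha,\omega)\). Their images under \(C\) are \((1,\pm\ii j)\), \(j=1,2,3\), which are pairwise independent, so \(\kappa=2\). By Theorem \ref{t:count}, any five samples determine the state for almost every \((\alpha,\omega)\). If the largest frequency is close to \(100\) and the horizon is \(10\), then \eqref{e:nyquist} asks for about \(330\) samples.

The exceptional set is not empty. If \(\alpha_1=\alpha_2\) and \(\omega_2=2\omega_1>0\), then \(e^{hA}\) with \(h=2\pi/\omega_1\) is scalar on a four-dimensional subspace. Sampling with period \(h\) is therefore unobservable.
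\end{example}

\begin{example}
\label{ex:switched}
Let \(d=3\), let \(b_1,b_2,b_3\) be the standard basis, and let \(C_1x=C_2x=(x_2,x_3)\). Put \(A_p=I+S_p\) with \(S_p\) skew-symmetric. Here \(S_1\) generates a rotation about \(b_3\) that moves \(b_2\to-b_1\to-b_2\) in unit steps of time. Likewise, \(S_2\) generates a rotation about \((1,1,1)\) that moves \(b_2\to b_1\to b_3\to b_2\).

Start at \(b_2\), alternate the subsystems with dwell times \(2\) and \(3\), and sample one unit of time after the start of each activation. Every sample is zero, while \(\norm{x(t)}=e^t\). Here \eqref{e:frequency} holds with equality.

This failure of IOSS survives small perturbations of \((A_p,C_p)\), after a small change of the instants. Indeed, in the projective plane the orbit of \(\ker C_1\) under \(A_1\) and the orbit of \(\ker C_2\) under \(A_2\) cross transversally at \([b_2]\). On the other hand, two samples in one activation give \(D_0=2=d-1\). For almost every perturbation, IOSS therefore holds once such activations recur with bounded gaps, provided that switches stay uniformly separated and so do samples.
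\end{example}

\section{Concluding remarks}
\label{s:concl}
For generic eigenvalues, a count of samples and switches guarantees observability of a switched linear system under every timing. With minimum gaps between switches and between samples, a recurrent count guarantees IOSS. Three questions remain open. Our proofs give neither a test for membership in the exceptional sets nor an estimate of the gain \(c\). We have not shown that the count is exact for general schedules that revisit a subsystem. The exponents in Theorem \ref{t:periodic} are probably not optimal.

\section{Proofs}
\label{s:proofs}
The plan is as follows. If a bad timing exists for a set of eigenvalues of positive measure, then it can be chosen holomorphically in the eigenvalues (Lemma \ref{l:section}). Ax's theorem then provides a valuation under which the exponentials have few ties (Lemmas \ref{l:valuation} and \ref{l:ties}). Every vanishing sample, however, forces ties.

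\subsection{Holomorphic families}
\begin{lemma}
\label{l:section}
Let \(L\) be a real form of \(\C^n\), let \(O\subseteq\C^r\) be open, and let \(F:\C^n\times\C^r\to\C^l\) be entire. Suppose that the set of \(\lambda\in L\) for which \(F(\lambda,\cdot)\) has a zero in \(O\) is not null. Then there are a polydisc \(U\subseteq\C^n\) and a holomorphic map \(\zeta:U\to O\) with \(F(\lambda,\zeta(\lambda))=0\) on \(U\).
\end{lemma}
\begin{proof}
The zero set of \(F\) in \(L\times O\) is real analytic, so it is a countable union of real analytic submanifolds \cite{BM}. By Sard's theorem, the projection of one of them to \(L\) is a submersion at some point. It therefore has a real analytic local section \(\lambda\mapsto(\lambda,\zeta(\lambda))\). The map \(\zeta\) extends holomorphically to a small polydisc centred on \(L\), with values in \(O\). The identity persists, because a holomorphic function that vanishes on a nonempty open subset of a real form vanishes identically.
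\end{proof}

\subsection{A valuation with few ties}
We use the following result \cite[Theorem 3]{Ax}.

\medskip
\noindent{\bf Ax's theorem.} {\it Let \(\mathcal D\) be a set of derivations of a field of characteristic zero, with common field of constants \(K\). Let \(y_1,\ldots,y_n\) be linearly independent over \(\Q\) modulo \(K\). Let \(z_1,\ldots,z_n\neq0\) satisfy \(\partial z_j=z_j\,\partial y_j\) for all \(\partial\in\mathcal D\). Then \(\trdeg_KK(y,z)\geq n+\rank(\partial y_j)_{\partial\in\mathcal D,\,j\le n}\).}
\medskip

Let \(U\subseteq\C^{Nd}\) be a polydisc with coordinates \(\lambda_{pa}\), and let \(\M\) be the field of meromorphic functions on \(U\). Let \(I\) be a finite set. Suppose that each \(i\in I\) carries a holomorphic function \(t_i\) on \(U\) and an index \(p(i)\in\P\). Put
\[
y_{ia}=t_i\lambda_{p(i)a},\qquad z_{ia}=e^{y_{ia}}.
\]
For a subspace \(R\subseteq\Q^{I\times d}\), let \(R_\M\) be its span in \(\M^{I\times d}\). Valuations take values in ordered abelian groups, which we embed in their divisible hulls.

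\begin{lemma}
\label{l:valuation}
There is a valuation \(\nu\) on \(\M\), trivial on \(\C\), such that the space
\[
\mathcal R=\Bigl\{X\in\Q^{I\times d}:\sum_{i,a}X_{ia}\,\nu(z_{ia})=0\Bigr\}
\]
has the following property. If \(X\in\mathcal R_\M\) and \(\sum_aX_{ia}\lambda_{p(i)a}=0\) for every \(i\), then
\[
\theta_{pa}(X):=\sum_{i:\,p(i)=p}X_{ia}t_i=0\qquad\text{for all }p,a.
\]
\end{lemma}
\begin{proof}
Let \(\Omega_\M\) be the space of K\"ahler differentials of \(\M\) over \(\C\). Its dual is the space of all \(\C\)-linear derivations of \(\M\). Elements of \(\M\) are algebraically independent over \(\C\) if and only if their differentials are linearly independent in \(\Omega_\M\). Define \(\M\)-linear maps \(\M^{I\times d}\to\Omega_\M\) by
\[
\ell(X)=\sum_{i,a}X_{ia}\frac{\dd z_{ia}}{z_{ia}},\qquad \ell'(X)=\sum_{i,a}X_{ia}\,\dd y_{ia}.
\]
Let \(E=\{X\in\Q^{I\times d}:\sum X_{ia}y_{ia}\in\C\}\). Both maps vanish on \(E_\M\).

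\emph{Step 1: \(\ker(\ell-\ell')=E_\M\).} Among the \(y_{ia}\), choose a basis \(y_1,\ldots,y_n\) of their \(\Q\)-span modulo \(\C\). Put \(z_j=e^{y_j}\) and \(\varpi_j=\dd z_j/z_j-\dd y_j\). It suffices to show that the span \(W\) of the \(\varpi_j\) has dimension \(n\).

Let \(\mathcal D\) be the set of all \(\C\)-linear derivations that annihilate \(W\). It contains the partial derivatives \(\partial/\partial\lambda_{pa}\), so its field of constants is \(\C\). The span of \(W\) and the \(\dd y_j\) has dimension \(\tau=\trdeg_\C\C(y,z)\). Hence \(\rank(\partial y_j)=\tau-\dim W\). Ax's theorem gives \(\tau\geq n+\tau-\dim W\), as required.

\emph{Step 2.} For \(h=(h_{pa})\in\M^{Nd}\), consider the matrices that have \(h_{p(i)b}\) in position \((i,a)\), have \(-h_{p(i)a}\) in position \((i,b)\), and are zero elsewhere, where \(i\in I\) and \(a\ne b\). Let \(H(h)\) be their \(\M\)-span. Then \(H=H(\lambda)\) consists of all \(X\) with \(\sum_aX_{ia}\lambda_{p(i)a}=0\) for every \(i\). For such \(X\) the terms containing \(\dd t_i\) cancel, so
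\begin{equation}
\label{e:ellprime}
\ell'(X)=\sum_{p,a}\theta_{pa}(X)\,\dd\lambda_{pa},\qquad X\in H.
\end{equation}
Suppose that \(X\in H\) and \(\ell(X)=0\). Each \(\partial/\partial\lambda_{pa}\) annihilates \((\ell-\ell')(X)\), so \eqref{e:ellprime} gives \(\theta_{pa}(X)=0\). Thus \((\ell-\ell')(X)=0\), and \(X\in E_\M\) by Step 1. It follows that
\begin{equation}
\label{e:r}
r:=\dim\ell(H)=\dim H-\dim(H\cap E_\M).
\end{equation}

\emph{Step 3: construction of \(\nu\).} The dimension of \(\ell(H(h))\) is the rank of a matrix whose entries are polynomials in \(h\) over \(\M\). Some minor of order \(r\) is nonzero at \(h=\lambda\), hence also at some integer point \(h\). Fix this \(h\), and choose integer matrices \(X^1,\ldots,X^r\in H(h)\) whose images under \(\ell\) are independent.

The monomials \(u_j=\prod_{i,a}z_{ia}^{X^j_{ia}}\) satisfy \(\dd u_j/u_j=\ell(X^j)\), so they are algebraically independent over \(\C\). Give them \(\Q\)-linearly independent real values. This defines a monomial valuation on \(\C(u_1,\ldots,u_r)\) that is trivial on \(\C\). By Chevalley's extension theorem it extends to a valuation \(\nu\) on \(\M\). By construction, \(E\subseteq\mathcal R\), and \(X^1,\ldots,X^r\) are independent modulo \(\mathcal R\).

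\emph{Step 4.} The dimension of \(H(h)+\mathcal R_\M\) is the rank of a matrix whose entries are polynomials in \(h\) over \(\Q\). The coordinates \(\lambda_{pa}\) are algebraically independent, so this rank is maximal at \(h=\lambda\). Therefore
\[
\dim H-\dim(H\cap\mathcal R_\M)=\dim(H+\mathcal R_\M)-\dim\mathcal R_\M\geq\dim(H(h)+\mathcal R_\M)-\dim\mathcal R_\M\geq r .
\]
Together with \eqref{e:r} and \(E\subseteq\mathcal R\), this gives \(H\cap\mathcal R_\M=H\cap E_\M\). Hence \(\ell'\) vanishes on \(H\cap\mathcal R_\M\), and \eqref{e:ellprime} yields the assertion.
\end{proof}

The count in the next lemma resembles those used in scene analysis \cite{Whiteley}.

\begin{lemma}
\label{l:ties}
Let \(\nu\) be as in Lemma \ref{l:valuation}. Let \(I'\subseteq I\) be a nonempty set on which \(p(i)=p\) is constant and the functions \(t_i\) are pairwise distinct. Let \(0\neq\xi\in\M^d\), and let \(T_i\) be the set of indices \(a\) that minimize \(\nu(\xi_az_{ia})\). Then
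\[
\sum_{i\in I'}(\abs{T_i}-2)\leq d-2 .
\]
\end{lemma}
\begin{proof}
Let \(G=\{(i,a):i\in I',\ a\in T_i\}\). Consider the matrices \(X\) over \(\M\) that are supported in \(G\) and satisfy
\begin{equation}
\label{e:stress}
\sum_aX_{ia}=0\ \text{ and }\ \sum_aX_{ia}\lambda_{pa}=0\ \text{ for all }i,\qquad\sum_iX_{ia}=0\ \text{ for all }a.
\end{equation}
On a support that meets \(k'\geq1\) rows and \(d'\) columns, these equations have rank at most \(2k'+d'-2\). Indeed, the sum of the equations of the first kind is a combination of the column equations, and so is the sum of those of the second kind.

Suppose that the lemma fails, that is, \(\abs{G}>2\abs{I'}+d-2\). Then \eqref{e:stress} has a nonzero solution. Choose one, \(X\), with minimal support \(G'\), and let \(G'\) meet \(k'\) rows and \(d'\) columns. By minimality, the solutions supported in \(G'\) form a line. Hence
\begin{equation}
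\label{e:circuit}
\abs{G'}\leq2k'+d'-1 .
\end{equation}

On \(G\) we have \(\nu(z_{ia})=\mu_i-\nu(\xi_a)\), where \(\mu_i\) is the minimum that defines \(T_i\). So every rational matrix supported in \(G\) with zero row and column sums lies in \(\mathcal R\). These conditions are defined over \(\Q\), and therefore \(X\in\mathcal R_\M\). Lemma \ref{l:valuation} now gives \(\sum_iX_{ia}t_i=0\) for every \(a\).

Since the \(t_i\) are distinct and the column sums vanish, every nonzero column of \(X\) has at least three nonzero entries. Since the \(\lambda_{pa}\) are distinct, \eqref{e:stress} gives the same for every nonzero row. Thus
\(\abs{G'}=\frac23\abs{G'}+\frac13\abs{G'}\geq2k'+d'\), which contradicts \eqref{e:circuit}.
\end{proof}

\subsection{Proofs of Theorem \ref{t:count} and Corollary \ref{c:generic}}
\begin{proof}[Proof of Theorem \ref{t:count}]
There are countably many types. Fix one, with \(J\) switches, and suppose that it has an unobservable schedule for a set of \(\lambda\in L\) that is not null. We show that \(D\leq d-2\).

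The samples are entire functions of \(\lambda\), of the instants, and of \(x(t_1)\). Apply Lemma \ref{l:section}, where \(O\) is the set on which the instants are pairwise distinct and \(x(t_1)\neq0\). We obtain pairwise distinct holomorphic functions \(t_1,\ldots,t_k\) and nonzero vectors \(x_1,\ldots,x_k\in\M^d\), the states at these instants, with \(C_{r_i}x_i=0\) at every sample. For each activation, say of subsystem \(p\), there is \(0\neq\xi\in\M^d\) such that
\[
V_p^{-1}x_i=\bigl(\xi_ae^{t_i\lambda_{pa}}\bigr)_{a=1}^d
\]
at all instants of that activation.

Let \(I\) consist of all pairs formed by an activation and one of its instants, so that each switch appears twice. Take \(\nu\) from Lemma \ref{l:valuation}. Apply Lemma \ref{l:ties} to each of the \(J+1\) activations and add the results:
\begin{equation}
\label{e:sum}
\sum_{\iota\in I}(\abs{T_\iota}-2)\leq(J+1)(d-2).
\end{equation}

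Divide \(x_i\) by an entry of least valuation and reduce modulo the maximal ideal of \(\nu\). This gives a nonzero vector \(\bar x_i\) over the residue field, which contains \(\C\). The matrix \(V_p\) is constant and invertible. So the support of \(V_p^{-1}\bar x_i\) is the set of entries of \(V_p^{-1}x_i\) of least valuation, which is the corresponding set \(T_\iota\). At a sample we also have \(C_{r_i}\bar x_i=0\).

The lower bounds in \eqref{e:kappa} and \eqref{e:cost} say that certain homogeneous linear systems with complex coefficients have only the trivial solution. They therefore hold over the residue field as well. Consequently, the contribution of an instant to the left side of \eqref{e:sum} is at least
\begin{itemize}
\item \(\kappa_{r_i}-1\), if it is a sample only;
\item \(d-2-e_{p_{i-1}p_i}\), if it is a switch only;
\item the sum of these two numbers, if it is both.
\end{itemize}
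Hence \(D+J(d-2)\leq(J+1)(d-2)\), that is, \(D\leq d-2\).
\end{proof}

\begin{proof}[Proof of Corollary \ref{c:generic}]
The families that have an unobservable schedule with \(D_0\geq d-1\) form a \(\sigma\)-compact set \(\mathcal B\). Fix which columns of each \(V_p\) are real and which are paired. General position is a nonempty Zariski open condition, and real forms are Zariski dense. So it holds for almost every \((V,C)\), and then \(D=D_0\). By Theorem \ref{t:count} and Fubini's theorem, the preimage of \(\mathcal B\) under \((V,\lambda,C)\mapsto(A,C)\) is null. This map is a submersion wherever each \(A_p\) has distinct eigenvalues. For the finitely many pairings, these submersions together cover almost every family. Hence \(\mathcal B\) is null. The last assertion is the case \(N=1\).
\end{proof}

\subsection{Proof of Theorem \ref{t:sharp}}
Fix \(t_0<t_1\). Let \(F\) map \(x(t_0)\) and the instants to the list of samples. We construct a family for which \(F\) has a zero, with the given instants and with \(x(t_0)\neq0\), at which \(F\) is a submersion. The theorem then follows from the implicit function theorem.

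\emph{Step 1: one activation.} Let \(t_1,\ldots,t_k\) now denote the samples of a single activation with \(m\) outputs, where \(k\geq0\). By hypothesis, \(k(m-1)\leq d-2\). We construct \((A,C)\) and a solution \(x(\cdot)\) with the following properties:
\begin{enumerate}
\item[(i)] \(Cx(t_i)=0\) and \(C\dot x(t_i)\neq0\) for all \(i\), and \(x(t)\), \(\dot x(t)\) are always independent;
\item[(ii)] if row vectors \(\eta_i\) satisfy \(\eta_iC\dot x(t_i)=0\) and \(\sum_i\eta_iCe^{t_iA}=0\), then all \(\eta_i\) vanish.
\end{enumerate}

The system is a direct sum. The first block is the space of polynomials of degree at most \(k+1\), on which \(A\) acts by differentiation. Put \(Q(s)=\prod_i(s-t_i)\) and \(P(s)=sQ(s)\), and let \(x(t)=P(t+\cdot)\). The derivatives of \(P\) span the block, so we can choose two outputs whose values along \(x(\cdot)\) are \(Q(t)\) and \(tQ(t)\).

Next come \(m-2\) copies of the space of polynomials of degree less than \(k\). On each, \(A\) acts by differentiation, the single output is evaluation at \(0\), and the state is zero. So far the dimension is \(k(m-1)+2\le d\). We fill up with a block that has zero state and no output. Property (i) holds because the zeros of \(Q\) are simple and \(P\) is not constant.

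For (ii), evaluations at \(t_1,\ldots,t_k\) are independent on the polynomials of degree less than \(k\). So the last \(m-2\) entries of each \(\eta_i\) vanish. The function \(\eta_iCx(t)\) lies in the span of \(Q\) and \(tQ\) and has a double zero at \(t_i\). It therefore equals \(c_i(t-t_i)Q(t)\) for some \(c_i\). Applying \(\sum_i\eta_iCe^{t_iA}=0\) to \(x(s)\) gives \(\sum_ic_iQ(t_i+s)=0\) for all \(s\). The polynomials \(Q,Q',\ldots,Q^{(k)}\) are independent, so Taylor's formula gives \(\sum_ic_it_i^j=0\) for \(0\le j\leq k\). Hence all \(c_i\), and all \(\eta_i\), vanish.

\emph{Step 2: the annihilator of the range of \(DF\).} Return to the whole schedule, and let \(\Phi\) be its transition matrix. Suppose that \(F\) vanishes along \(x(\cdot)\) and that \((\eta_i)\), indexed by the samples, annihilates the range of \(DF\). Put
\[
\psi(t)=\sum_{\text{samples }t_i<t}\eta_iC_{r_i}\Phi(t_i,t).
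\]
Variation of \(x(t_0)\) shows that \(\psi=0\) after the last instant. Variation of the instants then gives
\begin{equation}
\label{e:costate}
\eta_iC_{r_i}\dot x(t_i)=0\ \text{ at samples},\qquad\psi(t_i)(A_{p_{i-1}}-A_{p_i})x(t_i)=0\ \text{ at switches}.
\end{equation}
The quantities \(\psi x\) and \(\psi\dot x\) are constant between instants. They are zero initially, and by \eqref{e:costate} and \(F=0\) they stay zero. So the condition at a switch reads \(\psi(t_i)A_{p_i}x(t_i)=0\).

\emph{Step 3: concatenation.} Number the activations \(0,\ldots,J\). Let \(a_j\) be the sum of \(m_{r_i}-1\) over the samples of activation \(j\). Put \(n_0=a_0\) and \(n_j=\max(n_{j-1}-1,0)+a_j\). Each \(n_j\) is zero or is the generic balance of a sub-schedule, so \(n_j\leq d-2\).

We choose the subsystems one at a time, which is possible because none is activated twice. Consider the tuples \((\eta_i)\) that belong to activations \(0,\ldots,j\) and satisfy \eqref{e:costate} before the end of activation \(j\). We arrange that the value of \(\psi\) at that end determines the tuple, and that these values form a space \(\Psi_j\) of dimension \(n_j\). (The last activation is ended at any time after the last instant.) For \(j=0\) this is Step 1.

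Let \(x\) be the state at the switch into activation \(j\geq1\). Choose \(u\notin\R x\) such that \(\Psi'=\Psi_{j-1}\cap u^\perp\) has dimension \(\max(n_{j-1}-1,0)\). Take the model of Step 1 for activation \(j\), and let \(x^*\) and \(u^*\) be its state and velocity at this switch. By (i) and (ii), the admissible contributions of its samples to \(\psi\), transported to the switch, form a direct sum \(\Psi^*\subseteq\{x^*,u^*\}^\perp\) of dimension \(a_j\).

We have \(\Psi'\subseteq\{x,u\}^\perp\) and \(\dim\Psi'+a_j\leq d-2\). So there is an invertible matrix \(G\) with
\[
Gx^*=x,\qquad Gu^*=u,\qquad\Psi^*G^{-1}\cap\Psi'=\{0\}.
\]
Use \((GAG^{-1},CG^{-1})\) in activation \(j\). The solution continues with vanishing samples, and the condition at the switch becomes \(\psi\in\Psi'\). Thus \(\Psi_j\) is the transport of \(\Psi'\oplus\Psi^*G^{-1}\), and the induction continues.

Finally, \(\psi=0\) after the last instant forces all \(\eta_i\) to vanish. So \(DF\) is onto.\qed

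\subsection{Proof of Theorem \ref{t:ioss}}
Consider the schedules with \(D\geq d-1\), \(t_1=0\) and \(t_k\leq T\) in which any two switches, and any two samples, are at least \(\delta\) apart. They have finitely many types. We claim that the least singular value of the map from \(x(0)\) to the samples is bounded away from zero over these schedules.

Otherwise, take a sequence of one type along which this value tends to zero and the instants converge. Two switches cannot merge in the limit, and neither can two samples. A sample may merge with a switch, and it is then read by one of the two adjacent subsystems, as Definition \ref{d:schedule} allows. The limit is thus a schedule with the same balance. The maps converge to its map, which is injective by Theorem \ref{t:count}. This contradiction proves the claim.

Transition matrices over at most \(T\) units of time, forwards or backwards, are uniformly bounded. By variation of constants there is therefore \(c_1>0\) such that, for every pair in \(\mathcal S(\delta,T)\) and every \(t\geq T\),
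\[
\norm{x}_{[t-T,t]}\leq c_1\Bigl(\sum_{t-T\leq s_i\leq t}\norm{y_i}+\int_{t-T}^t\norm{g_{\sigma(s)}(x(s),v(s))}\,\dd s\Bigr).
\]
Take \(\varepsilon=1/(2c_1T)\). The term \(\varepsilon\norm{x}\) is absorbed by the left side, and we get \(\norm{x(t)}\leq2c_1e^Tz(t)\) for \(t\geq T\). For \(t\leq T\), Gronwall's inequality gives \eqref{e:estimator}. Uniform IOSS follows from
\[
z(t)\leq\gamma(\norm{v}_{[0,t]})+(1-e^{-\delta})^{-1}\max_{s_i\leq t}\norm{y_i}.\qquad\qed
\]

\subsection{Proofs of Proposition \ref{p:zeros} and Theorem \ref{t:periodic}}
\begin{proof}[Proof of Proposition \ref{p:zeros}]
There are countably many choices for the sets of exponents of \(P,R_1,\ldots,R_n\). Fix one, and let \(k\) exceed the stated bound. Suppose that \(k\) distinct common zeros occur, for some nonzero coefficients, on a set of \(\omega\) that is not null. By Lemma \ref{l:section}, we may take the zeros \(t_1,\ldots,t_k\) and the coefficients to be holomorphic in \(\omega\). Take \(\nu\) from Lemma \ref{l:valuation}, with \(N=1\), \(d=n\) and \(\lambda=\omega\).

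In a vanishing sum of nonzero terms, two terms have equal valuation. For each \(i\) this gives a pair \(\{\alpha,\alpha'\}\) of exponents of \(P\). Let \(j\) be the first index with \(\alpha_j\neq\alpha'_j\). In the same way we obtain a pair \(\{\beta,\beta'\}\) of exponents of \(R_j\). By the choice of \(k\), two indices \(i\neq i'\) give the same two pairs. Subtracting their equalities removes the coefficients:
\[
\nu\bigl(e^{(t_i-t_{i'})\langle q,\omega\rangle}\bigr)=0\qquad\text{for }q=\alpha-\alpha'\text{ and }q=\beta-\beta'.
\]
These two vectors are nonzero, and only the first has a nonzero entry in position \(j\). So they are independent, and their \(\M\)-span contains some \(q\neq0\) with \(\sum_aq_a\omega_a=0\). The matrix with row \(i\) equal to \(q\), row \(i'\) equal to \(-q\), and all other rows zero lies in \(\mathcal R_\M\). Lemma \ref{l:valuation} gives \((t_i-t_{i'})q=0\), a contradiction.
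\end{proof}

\begin{proof}[Proof of Theorem \ref{t:periodic}]
After discarding null sets, we may assume that the eigenvalues \(\lambda_a\) of \(A\) are distinct. We may also assume that Proposition \ref{p:zeros} holds for the vector \((\lambda_a)\) in case (a), and for \(\ii\omega\) in case (b). In case (a) the discarded matrices form a null set, as in the proof of Corollary \ref{c:generic}.

Suppose that \((e^{hA},C)\) is observable for all \(h>0\), and let \(0\neq x\in\R^d\). Write \(x=\sum_{a\in S}v_a\) with eigenvectors \(v_a\neq0\), and put \(c_a=Cv_a\). Then
\[
Ce^{tA}x=\sum_{a\in S}c_ae^{t\lambda_a},
\]
and all \(c_a\) are nonzero. If \(a\neq b\) and \(\lambda_a-\lambda_b\) is purely imaginary, then \(c_a\) and \(c_b\) are independent. This is because \(e^{hA}\) is scalar on the span of \(v_a\) and \(v_b\) for \(h=2\pi/\abs{\lambda_a-\lambda_b}\). We must show that \(Ce^{tA}x\) has fewer than \(K\) real zeros.

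(a) If all \(\lambda_a\), \(a\in S\), are real, then a nonzero component has at most \(d-1\) real zeros, by Rolle's theorem. Otherwise \(S\) contains a conjugate pair. Then two components \(P,Q\) of \(\sum_ac_aw_a\) are independent linear forms. For each \(j\), some nonzero combination \(R_j\) of \(P\) and \(Q\) does not involve \(w_j\). Proposition \ref{p:zeros} allows at most \(\binom d2^2<d^4\) zeros.

(b) Here \(Ce^{tA}x=F(e^{\ii t\omega})\), where \(F\) is a vector Laurent polynomial. Its monomials are among the \(w_j^{\pm1}\), and its coefficients \(c_a\) are pairwise independent.

We first show that the components of \(F\) have no common factor other than a monomial. Suppose that \(F=G\tilde F\), where the scalar \(G\) is not a monomial. Choose an edge of the Newton polytope of \(G\), and a generic linear functional among those minimized exactly on that edge. Taking the terms whose exponents minimize the functional gives \(\operatorname{in}F=\operatorname{in}G\cdot\operatorname{in}\tilde F\). The exponents of \(\operatorname{in}F\) lie on a line parallel to the edge. No three exponents of \(F\) are collinear, so \(\operatorname{in}F\) has at most two terms. Since \(\operatorname{in}G\) is not a monomial, it has a zero in \((\C\setminus\{0\})^n\). Then \(\operatorname{in}F\) vanishes there too, which contradicts the pairwise independence of the \(c_a\).

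Let \(P\) be a nonzero component of \(F\). The combinations of components that are divisible by a given irreducible factor of \(P\) form a proper subspace. So some real combination \(Q\neq0\) is coprime to \(P\). For each \(j\), since \(x\) and \(C\) are real, we can write
\[
P=\alpha w_j+P_0+\bar\alpha w_j^{-1},\qquad Q=\beta w_j+Q_0+\bar\beta w_j^{-1},
\]
where \(P_0\) and \(Q_0\) do not involve \(w_j\). If \(\alpha=0\), take \(R_j=P\). If \(\alpha\ne0=\beta\), take \(R_j=Q\). Otherwise take the resultant
\[
R_j=(\alpha\bar\beta-\bar\alpha\beta)^2-(\alpha Q_0-\beta P_0)(\bar\beta P_0-\bar\alpha Q_0).
\]
It vanishes at the common zeros of \(P\) and \(Q\), and it is nonzero by coprimality and Gauss's lemma. In every case \(\abs{P}\leq d\) and \(\abs{R_j}\leq d^2/2\). Proposition \ref{p:zeros} allows at most \((d^2/2)(d^4/8)<d^6\) zeros.
\end{proof}

\end{document}
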